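# Sharp Convergence Rates for Adaptive Memory Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Memory (AM) momentum, introduced by Topollai and Choromanska, computes the heavy-ball coefficient from the current stochastic gradient and clips it at a cap $\beta$. Its known $O(T^{-1/2})$ guarantees take $\beta=1/T$ for convex problems and $\beta<T^{-1/2}$ for non-convex ones, and are proved with the regularization parameter $\lambda$ set to zero. In practice the method is run with $\beta\approx0.9$ and $\lambda=0.1$. We determine its worst-case error for every fixed $\lambda\ge0$ and all caps bounded away from one. With step size $T^{-1/2}$, unit problem constants and gradient variance $\sigma^2$, the convex suboptimality is $\Theta(T^{-1/2}+\beta^2\sigma^2T^{1/2})$, and the non-convex squared gradient norm is $\Theta(T^{-1/2}+\beta^2\sigma^2)$. The admissible caps therefore grow to order $T^{-1/2}$ and $T^{-1/4}$, and no further. The non-convex bound does not need bounded gradients, and with mini-batches it gives optimal sample complexity at the practical parameters. Under symmetric noise, the rate $T^{-1/2}$ holds with a constant cap if the effective momentum stays below $1/3$, while convergence can fail for caps near one.

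## 1 INTRODUCTION

Stochastic gradient descent (SGD) with heavy-ball momentum (Polyak, 1964) moves along a running average of the stochastic gradients $g_t$:
$$
d_{t+1}=b_td_t+(1-b_t)g_t,\qquad x_{t+1}=x_t-\eta d_{t+1}. \tag{1}
$$
Usually $b_t$ is constant. Topollai and Choromanska (2026) derive it from a two-plane model of the loss. Their stochastic algorithm AM-MSGD, which we call AM, has parameters $\lambda\ge0$ and $\beta=\beta_{\max}\in[0,1)$. It sets
$$
\beta_t=\operatorname{Clip}_{[0,\beta]}\left(\frac{(1+\lambda)\langle g_t,d_t\rangle-\langle d_t-g_t,\,g_t+\lambda d_t\rangle}{\|d_t-g_t\|^2}\right),\qquad b_t=\frac{\beta_t+\lambda}{1+\lambda}.
$$
The numerator equals $(1+\lambda)\|g_t\|^2-\lambda\|d_t-g_t\|^2$, so the rule is equivalent to
$$
b_t=\operatorname{Clip}_{[a,b]}\left(\frac{\|g_t\|^2}{\|d_t-g_t\|^2}\right),\qquad a=\frac{\lambda}{1+\lambda},\quad b=\frac{\beta+\lambda}{1+\lambda}. \tag{2}
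$$
If $d_t=g_t$, the coefficient has no effect and we put $b_t=b$. We take $d_0=0$, as in the original proofs.

The two main theorems for AM give the rate $O(T^{-1/2})$ with $\lambda=0$ and a rapidly vanishing cap. How large can the cap be, and what happens at the values used in training? **We make three contributions.**

**i) Upper bounds for all parameters.** We prove convex and non-convex guarantees for every $\lambda\ge0$ and $\beta<1$ (Theorems 3.4 and 3.5). The extra error caused by adaptation is proportional to the gradient variance.

**ii) Matching lower bounds.** For every positive cap, we construct a one-dimensional convex problem on which AM drifts uphill (Theorem 3.6). This gives the exact rates (Corollary 3.7).

**iii) The role of noise symmetry.** For $b<1/3$, the non-convex error floor is controlled by the asymmetry of the noise (Theorem 3.8). This is false for caps near one (Theorem 3.9).

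At a fixed positive noise level, the results compare as follows.

| | Topollai and Choromanska ($\lambda=0$) | This paper (any fixed $\lambda$) |
|---|---|---|
| Convex rate $T^{-1/2}$ | for $\beta=1/T$ | if and only if $\beta=O(T^{-1/2})$ |
| Non-convex rate $T^{-1/2}$ | for $\beta=cT^{-1/2}$, $c<1$ | if and only if $\beta=O(T^{-1/4})$ |
| Non-convex, constant cap | no guarantee | floor $\Theta(\beta^2\sigma^2)$ |

## 2 RELATED WORK

### 2.1 Momentum Methods

Constant momentum is commonly analyzed through an auxiliary sequence that takes plain gradient steps (Ghadimi et al., 2015; Liu et al., 2020). Sebbouh et al. (2021) extend this device to prescribed schedules, and Wang and Yurtsever (2026) give a recent unified analysis of prescribed parameters. Vidyasagar (2025) allows random coefficients whose increments vanish, which those in (2) need not do. He also shows that the coefficient recursion of Sebbouh et al. can blow up when solved forward in time. We use a recursion of the same kind and solve it backward along each sample path.

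### 2.2 Model-Based Optimization

AM belongs to the family of stochastic model-based methods (Asi and Duchi, 2019). Related analyses of the heavy ball with Polyak step sizes (Oikonomou and Loizou, 2024; Zhang et al., 2026) adapt the learning rate and prescribe the momentum. The only guarantees we know for (2) are those of Topollai and Choromanska (2026). Their supplement also contains a convex fixed-cap bound, whose floor does not vanish as $\beta\to0$. Theorem 3.4 improves that bound as well.

### 2.3 Bias in Adaptive Methods

Reddi et al. (2018) showed that underweighting rare large gradients can make Adam fail, and our lower bound uses this idea. Koloskova et al. (2023) determine the bias of clipped SGD. Chen et al. (2020) control clipping bias by a Wasserstein distance to symmetric noise, which motivates Theorem 3.8. For $\lambda=0$, treating AM as biased SGD (Ajalloeian and Stich, 2020) leads to a non-convex floor $O(\beta^2G^2)$, where $G^2$ bounds the second moment of the gradients. That estimate is uninformative at $\beta=0.9$.

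Among more recent works, AlSuwaidi et al. (2026) analyze a gradient-dependent gate which, unlike AM, leaves the stored momentum unchanged. Peng et al. (2026) prove last-iterate lower bounds for history-dependent clipped momentum under heavy-tailed noise.

## 3 ANALYSIS OF THE METHOD

### 3.1 A Simple Example

With $\gamma=1-b$, the update can be written as
$$
d_{t+1}=bd_t+\gamma(g_t-q_t),\qquad q_t=\frac{b-b_t}{\gamma}(d_t-g_t)=\frac{\beta-\beta_t}{1-\beta}(d_t-g_t). \tag{3}
$$
Thus AM is constant momentum applied to the perturbed gradients $g_t-q_t$.

Take $\lambda=0.1$ and $b=0.9$, the values in the hyperparameter tables of the original paper. Suppose that $g_t=19$ with probability $0.1$ and $g_t=-1$ otherwise, independently. The true slope is $+1$, and $d_t\in[-1,19]$.

When $g_t=19$, the ratio in (2) is at least $(19/20)^2>0.9$, so $q_t=0$. When $g_t=-1$, we have $q_t\ge0$. If this $-1$ follows a $19$, then $d_t-g_t\ge2$, so $b_t\le1/4$ and $q_t\ge13$. Hence $\mathbb Eq_t\ge1.17$ for $t\ge1$, and
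$$\limsup_t\mathbb Ed_t\le-0.17.$$
The method forgets each large gradient too early and moves uphill on average.

### 3.2 Adaptive Memory as Reweighted SGD

The distortion is nevertheless limited. Lemma A.2 shows that AM obeys the descent inequality of SGD with each gradient multiplied by a random weight in $[1-\beta,(1-\beta)^{-1}]$. The weights depend on future samples, but their range does not depend on $\lambda$. We write this range as $[\bar w-\omega,\bar w+\omega]$ and define one more constant $K$:
$$
\omega=\frac{\beta(2-\beta)}{2(1-\beta)}\le\frac{\beta}{1-\beta},\qquad \bar w=\sqrt{1+\omega^2},\qquad K=\frac{1+b}{1-b}=\frac{1+2\lambda+\beta}{1-\beta}.
$$

### 3.3 Convergence Guarantees

Let $f=\mathbb E_Sf_S$ and $g_t=\nabla f_{S_t}(x_t)$, where the $S_t$ are i.i.d. and $\mathbb E_S\nabla f_S=\nabla f$. Write
$$
\xi_S(x)=\nabla f_S(x)-\nabla f(x),\qquad \bar x_T=\frac1T\sum_{t<T}x_t,\qquad A_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2 .
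$$

**Assumption 3.1 (Smoothness).** For all $x,y$, we have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. Also $\Delta:=f(x_0)-\inf f<\infty$.

**Assumption 3.2 (Bounded second moment).** $\mathbb E_S\|\nabla f_S(x)\|^2\le G^2$ for all $x$.

**Assumption 3.3 (Bounded variance).** $\mathbb E_S\|\xi_S(x)\|^2\le\sigma^2$ for all $x$.

The original theorems use Assumption 3.2, which implies Assumption 3.3 with $\sigma=G$. The next two results hold for all $\lambda\ge0$, $\beta\in[0,1)$ and $T\ge1$. All proofs are in the Supplement.

**Theorem 3.4 (Convex case).** *Let $f$ be convex with minimizer $x^*$, put $D=\|x_0-x^*\|$, and let Assumptions 3.2 and 3.3 hold. For every $\eta>0$,*
$$
\mathbb Ef(\bar x_T)-f(x^*)\le\frac{\left(\sqrt{D^2+K\eta^2TG^2}+2\eta T\omega\sigma\right)^2}{2(1-\beta)\eta T}. \tag{4}
$$
*If each $f_S$ is convex and $\mathbb E_S[f_S(x^*)-\inf f_S]\le\sigma_f^2$, then also*
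$$
\mathbb Ef(\bar x_T)-f(x^*)\le\frac1{1-\beta}\left(\frac{D^2}{2\eta T}+\frac{K\eta G^2}{2}+2\omega\sigma_f^2\right). \tag{5}
$$

At $\lambda=0$, $\eta=T^{-1/2}$ and $\beta=1/T$, the bound (4) is $(1+o(1))(D^2+G^2)/(2\sqrt T)$, compared with the original $(D^2+\frac52G^2)/\sqrt T$. With $\epsilon=1-\beta$, the floor in (5) is $\sigma_f^2(1-\epsilon^2)/\epsilon^2$, compared with the original $\sigma_f^2(1+\epsilon-\epsilon^2)/\epsilon^2$.

**Theorem 3.5 (Non-convex case).** *Let Assumptions 3.1 and 3.3 hold. If $\eta\le1/(2\bar wKL)$, then*
$$
A_T\le\frac{4\bar w\Delta}{\eta T}+2\bar wKL\eta\sigma^2+2\omega^2\sigma^2. \tag{6}
$$
*If Assumption 3.2 also holds, then for every $\eta>0$,*
$$
A_T\le\frac{2\bar w\Delta}{\eta T}+\bar wKL\eta G^2+\omega^2\sigma^2. \tag{7}
$$

Suppose each $g_t$ averages $B$ independent samples and $\eta=1/(2\bar wKL)$. Then (6) becomes
$$A_T\le\frac{8\bar w^2KL\Delta}{T}+\frac{(1+2\omega^2)\sigma^2}{B}.$$
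For any fixed $\beta$ and $\lambda$, including $0.9$ and $0.1$, and for small $\varepsilon$, AM therefore reaches $A_T\le\varepsilon^2$ with $O(L\Delta\varepsilon^{-2}+L\Delta\sigma^2\varepsilon^{-4})$ samples. This matches the worst-case lower bound for smooth problems with bounded variance (Arjevani et al., 2023).

### 3.4 Matching Lower Bounds

**Theorem 3.6 (Uphill drift).** *Let $\lambda\ge0$, $\beta\in(0,1)$ and $\sigma\in(0,1]$, and put*
$$m=\frac{\sqrt{1-b}}{160(1+\lambda)}\,\beta\sigma .$$
*There is a uniform finite sum of convex $1$-smooth functions on $\mathbb R$, with $x^*=0$, $f(0)=0$ and $\mathbb E_Sf_S'(x)^2\le\sigma^2$ for all $x$, on which the following hold for every $\eta\in(0,1]$.*

*(a) From every $x_0$, $f(x_t)\to\infty$ almost surely.*

*(b) From $x_0=1$, $\mathbb Ef(\bar x_T)\ge m/2+(1-b)m^2\eta T$ for all $T$.*

*(c) From $x_0=1/m$, where $\Delta\le1$, $\mathbb Ef'(x_t)^2\ge m^2/2$ for all $t$. This part also holds for every deterministic step-size schedule in $(0,1]$.*

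The components in this example are unbounded below, so (a) is consistent with (5).

**Corollary 3.7 (Exact rates).** *Fix $\lambda\ge0$ and $\bar\beta<1$, and let $\eta=T^{-1/2}$. Consider problems satisfying Assumptions 3.1–3.3 with $L=G=1$. Uniformly over $T\ge1$, $\beta\in[0,\bar\beta]$ and $\sigma\in[0,1]$,*
$$
\sup_{f\text{ convex},\,D\le1}\big[\mathbb Ef(\bar x_T)-f(x^*)\big]=\Theta\big(T^{-1/2}+\beta^2\sigma^2T^{1/2}\big),
$$
$$
\sup_{\Delta\le1}\ \min_{t<T}\mathbb E\|\nabla f(x_t)\|^2=\Theta\big(T^{-1/2}+\beta^2\sigma^2\big).
$$
*The implied constants depend only on $\lambda$ and $\bar\beta$.*

This proves the thresholds in the table. Retuning the step size does not move them, because Theorem 3.6 gives floors $\Omega(\beta\sigma)$ and $\Omega(\beta^2\sigma^2)$ for every $\eta\le1$. The convex floor is attained: with $\eta=1/(\sqrt T+\beta\sigma T)$, the bound (4) is $O(T^{-1/2}+\beta\sigma)$.

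### 3.5 Constant Caps under Symmetric Noise

The examples above have skewed noise. We measure asymmetry by
$$
\alpha=\sup_xW_1\big(\operatorname{Law}(\xi_S(x)),\operatorname{Law}(-\xi_S(x))\big),
$$
where $W_1$ is the $1$-Wasserstein distance. Symmetric noise has $\alpha=0$, even if its law depends on $x$.

**Theorem 3.8 (Small constant caps).** *Let Assumptions 3.1 and 3.2 hold, and suppose $\mathbb E_S\|\nabla f_S(x)-\nabla f_S(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$. If $b<1/3$ and $\eta\le1/L$, then for an absolute constant $C$,*
$$
A_T\le\frac{C}{(1-3b)^2}\left(\frac{\Delta}{\eta T}+L\eta G^2+\frac{G^2}{T}+\alpha^2\right).
$$

For symmetric noise, this gives the rate $O(T^{-1/2})$ with a constant cap and one sample per step. Some restriction on the cap is necessary.

**Theorem 3.9 (Large caps).** *For every $\lambda\ge0$ there is $\beta_0<1$ with the following property. For each $\beta\in(\beta_0,1)$, there are a uniform finite sum of convex functions on $\mathbb R^2$, with bounded $1$-Lipschitz gradients and $\alpha=0$, and a point $x_0$ such that*
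$$\inf_{0<\eta\le1}\ \inf_{t\ge0}\ \mathbb E\|\nabla f(x_t)\|^2>0.$$

## 4 DISCUSSION AND FUTURE WORK

AM tolerates polynomially larger caps than its original analysis allows, and its worst-case bias has order $\beta\sigma$. At a constant cap, a smaller learning rate does not remove this bias, but a growing batch does.

Three questions remain. Our bounds match in $T$, $\beta$ and $\sigma$, but their constants do not match as $\lambda\to\infty$ or $\beta\to1$. Under symmetric noise, we do not know the largest safe value of $b$ between $1/3$ and $1$. Finally, we have not treated AM-AdamW or the deterministic variant that uses function values.

## References

Ajalloeian, A. and Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

AlSuwaidi, O., AlHajri, M. and Abdulrahman, Y. (2026). AGAM: Alignment-gated momentum for deep learning optimization. arXiv:2612.49043.

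Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N. and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

Asi, H. and Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization* 29.

Chen, X., Wu, Z. S. and Hong, M. (2020). Understanding gradient clipping in private SGD: A geometric perspective. arXiv:2006.15429.

Ghadimi, E., Feyzmahdavian, H. R. and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. *European Control Conference*.

Koloskova, A., Hendrikx, H. and Stich, S. U. (2023). Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588.

Lessard, L., Recht, B. and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26.

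Liu, Y., Gao, Y. and Yin, W. (2020). An improved analysis of stochastic gradient descent with momentum. arXiv:2007.07989.

Oikonomou, D. and Loizou, N. (2024). Stochastic Polyak step-sizes and momentum: Convergence guarantees and practical performance. arXiv:2406.04142.

Peng, Y., Tang, Z. and Jia, W. (2026). The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4.

Reddi, S. J., Kale, S. and Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.

Sebbouh, O., Gower, R. M. and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*.

Topollai, K. and Choromanska, A. (2026). Adaptive memory momentum via a model-based framework for deep learning optimization. *AISTATS*. arXiv:2510.04988.

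Vidyasagar, M. (2025). Convergence of momentum-based optimization algorithms with time-varying parameters. arXiv:2506.11904.

Wang, Z. and Yurtsever, A. (2026). Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444.

Zhang, J., Shi, Q. and Gu, Y. (2026). Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668.

# Supplement

Throughout, $\mu_t=\nabla f(x_t)$, $\xi_t=g_t-\mu_t$, $\mathcal F_t=\sigma(S_0,\dots,S_{t-1})$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## A STRUCTURE OF THE UPDATE

Define
$$
\Psi(p,g)=\operatorname{Clip}_{[a,b]}\big(\|g\|^2/\|p\|^2\big)\,p,\qquad \Psi(0,g)=0,\qquad \Phi(d,g)=g+\Psi(d-g,g).
$$
Then $d_{t+1}=\Phi(d_t,g_t)$. The map $\Phi$ is continuous, and $\Phi(cd,cg)=c\Phi(d,g)$ for every real $c$.

**Lemma A.1.** *Put $v=p-p'$, $h=g-g'$ and $v^+=\Psi(p,g)-\Psi(p',g')$. Then*
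$$
\|v^+\|\le b\|v\|+2\sqrt b\,\|h\|,\qquad \|v^++bv\|^2\le4b^2\|v\|^2+4b\|h\|^2. \tag{8}
$$
*Consequently,*
$$
\|\Phi(d,g)-\Phi(d',g')\|\le b\|d-d'\|+4\|g-g'\|, \tag{9}
$$
$$
\|\Phi(d,g)\|\le b\|d\|+(1-b)\|g\|. \tag{10}
$$

*Proof.* The bounds (8) are immediate if $b=0$ or $p=p'=0$. Otherwise, consider the segment $(p_\theta,g_\theta)=(p',g')+\theta(v,h)$ for $\theta\in[0,1]$. The vector $p_\theta$ vanishes at most once, and the clipping conditions are polynomial in $\theta$. So the segment splits into finitely many intervals, on each of which a single formula for $\Psi$ applies.

On a clipped interval, the derivative is $\dot\Psi=rv$ with $r\in\{a,b\}$. On an unclipped interval, put $r=\|g_\theta\|^2/\|p_\theta\|^2\le b$, $e=p_\theta/\|p_\theta\|$ and $\kappa=\langle g_\theta,h\rangle/\|p_\theta\|$. Then
$$
\dot\Psi=r\big(v-2\langle e,v\rangle e\big)+2\kappa e,\qquad |\kappa|\le\sqrt r\,\|h\|.
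$$
In both cases $\|\dot\Psi\|\le b\|v\|+2\sqrt b\|h\|$. Integration gives the first bound in (8).

In the unclipped case, $\dot\Psi+rv=2r(v-\langle e,v\rangle e)+2\kappa e$ is an orthogonal sum. So in both cases
$$
\|\dot\Psi+rv\|\le N(r):=2\sqrt{r^2\|v\|^2+r\|h\|^2}.
$$
Since $N(r)\le\sqrt{r/b}\,N(b)$,
$$N(b)-N(r)\ge\big(1-\sqrt{r/b}\big)\,2b\|v\|\ge(b-r)\|v\|.$$
Hence $\|\dot\Psi+bv\|\le N(b)$, and integration gives the second bound.

The first bound in (8) implies (9), because $1+b+2\sqrt b\le4$. Since $\Phi(0,g)=(1-b)g$, (9) implies (10). ∎

The next lemma is the weighted descent inequality. It holds on every sample path.

**Lemma A.2.** *Suppose $\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac\ell2\|y-x\|^2$ for all $x,y$, with $\ell\ge0$. Put $y_k=x_k-\lambda\eta d_k$. For every $k\ge1$ there are random weights $w_0,\dots,w_{k-1}\in[1-\beta,(1-\beta)^{-1}]$ such that*
$$
\eta\sum_{t<k}w_t\langle\nabla\phi(x_t),g_t\rangle\le\phi(x_0)-\phi(y_k)+\frac{K\ell\eta^2}{2}\sum_{t<k}\|g_t\|^2. \tag{11}
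$$

*Proof.* Set $c_k=\lambda$ and define, backward in time,
$$c_t=b_t(1+c_{t+1}),\qquad w_t=(1-b_t)(1+c_{t+1}).$$
By induction, $\lambda=\frac a{1-a}\le c_t\le\bar c:=\frac b{1-b}$. Thus $w_t$ lies between $\frac{1-b}{1-a}=1-\beta$ and its reciprocal. Multiplying the first equation of (1) by $1+c_{t+1}$ gives
$$w_tg_t=(1+c_{t+1})d_{t+1}-c_td_t.$$

Write $\phi_t=\phi(x_t)$ and $x_{-1}=x_0$. The hypothesis at $x=x_t$, with $y=x_{t+1}$ and $y=x_{t-1}$, gives
$$
\begin{aligned}
\eta\langle\nabla\phi(x_t),d_{t+1}\rangle&\le\phi_t-\phi_{t+1}+\tfrac{\ell\eta^2}2\|d_{t+1}\|^2,\\
-\eta\langle\nabla\phi(x_t),d_t\rangle&\le\phi_t-\phi_{t-1}+\tfrac{\ell\eta^2}2\|d_t\|^2.
\end{aligned} \tag{12}
$$
With $F_t=\phi_t+c_t(\phi_t-\phi_{t-1})$, it follows that
$$
\eta w_t\langle\nabla\phi(x_t),g_t\rangle\le F_t-F_{t+1}+\tfrac{\ell\eta^2}2\big[(1+\bar c)\|d_{t+1}\|^2+\bar c\|d_t\|^2\big].
$$
Here $F_0=\phi(x_0)$. The hypothesis with $x=x_k$ and $y=y_k$, followed by the second line of (12), gives
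$$\phi(y_k)\le F_k+\tfrac{\ell\eta^2}2\lambda(1+\lambda)\|d_k\|^2.$$

Now sum over $t$. Since $1+2\bar c=K$ and $\lambda(1+\lambda)\le K\bar c$, the left side of (11) is at most
$$
\phi(x_0)-\phi(y_k)+\frac{K\ell\eta^2}2\Big(\sum_{t=1}^k\|d_t\|^2+\bar c\|d_k\|^2\Big).
$$
By (10) and convexity, $\|d_{t+1}\|^2\le b\|d_t\|^2+(1-b)\|g_t\|^2$. Summing this inequality shows that the last bracket is at most $\sum_{t<k}\|g_t\|^2$. ∎

## B PROOFS OF SECTION 3.3

**Proof of Theorem 3.4.** Let $R=\max_{0\le k\le T}\|y_k-x^*\|_{L^2}$, which is finite by (10). Since $x_t=(y_t+\lambda x_{t-1})/(1+\lambda)$ and $x_0=y_0$, each $x_t$ is a deterministic convex combination of $y_0,\dots,y_t$. Hence $\|x_t-x^*\|_{L^2}\le R$ for $t\le T$.

Apply Lemma A.2 to $\phi(x)=\frac12\|x-x^*\|^2$. Because $\mathbb E\langle x_t-x^*,\xi_t\rangle=0$ and $|w_t-\bar w|\le\omega$,
$$
\begin{aligned}
\mathbb E[w_t\langle x_t-x^*,g_t\rangle]&=\mathbb E[w_t\langle x_t-x^*,\mu_t\rangle]+\mathbb E[(w_t-\bar w)\langle x_t-x^*,\xi_t\rangle]\\
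&\ge(1-\beta)\,\mathbb E[f(x_t)-f(x^*)]-\omega\sigma R.
\end{aligned}
$$
This step does not require $w_t$ to be adapted. Put $Q=D^2+K\eta^2TG^2$ and $s=\eta T\omega\sigma$. For every $k\le T$,
$$
\mathbb E\|y_k-x^*\|^2+2(1-\beta)\eta\sum_{t<k}\mathbb E[f(x_t)-f(x^*)]\le Q+2sR.
$$
Maximizing over $k$ gives $R^2\le Q+2sR$, so $R\le\sqrt Q+2s$. The right side above is therefore at most $(\sqrt Q+2s)^2$. Taking $k=T$ and applying Jensen's inequality proves (4).

For (5), convexity of $f_{S_t}$ gives
$$
\langle x_t-x^*,g_t\rangle\ge[f_{S_t}(x_t)-\inf f_{S_t}]-[f_{S_t}(x^*)-\inf f_{S_t}].
$$
Both brackets are nonnegative, and $1-\beta\le w_t\le1-\beta+2\omega$. Hence
$$\mathbb E[w_t\langle x_t-x^*,g_t\rangle]\ge(1-\beta)\mathbb E[f(x_t)-f(x^*)]-2\omega\sigma_f^2.$$
Insert this in (11) with $k=T$ and apply Jensen's inequality again. ∎

**Proof of Theorem 3.5.** Assumption 3.1 implies that $\|\nabla f\|^2\le2L(f-\inf f)$ and that $f$ grows at most quadratically. By induction, all iterates and gradients are square integrable.

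By Young's inequality,
$$
w_t\langle\mu_t,g_t\rangle\ge\bar w\langle\mu_t,g_t\rangle-\omega\|\mu_t\|\|g_t\|\ge\bar w\langle\mu_t,g_t\rangle-\frac{\bar w}2\|\mu_t\|^2-\frac{\omega^2}{2\bar w}\|g_t\|^2.
$$
Take expectations, using $\mathbb E\|g_t\|^2\le\mathbb E\|\mu_t\|^2+\sigma^2$ and $\bar w^2-\omega^2=1$:
$$
\mathbb E[w_t\langle\mu_t,g_t\rangle]\ge\frac{\mathbb E\|\mu_t\|^2-\omega^2\sigma^2}{2\bar w}.
$$
Lemma A.2 with $\phi=f$ and $k=T$ now yields
$$
A_T\le\frac{2\bar w\Delta}{\eta T}+\omega^2\sigma^2+\bar wKL\eta\cdot\frac1T\sum_{t<T}\mathbb E\|g_t\|^2 .
$$
Bounding the last average by $G^2$ gives (7). Bounding it by $A_T+\sigma^2$ and using $\bar wKL\eta\le\frac12$ gives (6). ∎

## C PROOFS OF SECTION 3.4

Let $H_m$ be the Huber function, defined by $H_m(0)=0$ and $H_m'(x)=\operatorname{Clip}_{[-m,m]}(x)$. It is convex and $1$-smooth, and $m|x|-m^2/2\le H_m(x)\le m|x|$.

**Proof of Theorem 3.6.** *Step 1: the problem.* Put
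$$
z=\frac{\sqrt b}{1+\sqrt b}\le\frac12,\qquad k=\lceil7/\gamma\rceil\le\frac8\gamma,\qquad \nu=\frac{\beta}{40(1+\lambda)}\le\frac z{20},\qquad s=\frac{\sigma\sqrt\gamma}4,
$$
so that $m=s\nu\le1/160$. Take $n=2k+1$ components $f_i(x)=H_m(x)+s\zeta_ix$ of three types:

- Type 1: $k$ components with $\zeta_i=-3/4$.
- Type 2: $k$ components with $\zeta_i=-3z/2$.
- Type 3: one component with $\zeta_i=M:=k(3/4+3z/2)\in[3k/4,3k/2]$.

The $\zeta_i$ sum to zero, so $f=H_m$. Moreover,
$$\mathbb E\zeta_S^2+\nu^2\le M^2/n+9/16+\nu^2\le10/\gamma,$$
which gives $\mathbb Ef_S'(x)^2\le\sigma^2$.

*Step 2: the perturbation in (3) is nonnegative.* The rescaled variables $\hat g_t=g_t/s$ and $\hat d_t=d_t/s$ satisfy $\hat d_{t+1}=\Phi(\hat d_t,\hat g_t)$ and $|\hat g_t-\zeta_{S_t}|\le\nu$. For the three types, respectively,
$$\hat g_t\in[-1,-1/2],\qquad \hat g_t\in[-2z,-z],\qquad \hat g_t+1\ge M\ge5/\gamma .$$
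In particular, $\hat d_t\ge-1$ for all $t$.

If $\hat d_t\ge\hat g_t$, then $q_t\ge0$ by definition. Otherwise $0<\hat g_t-\hat d_t\le\hat g_t+1$. For types 1 and 2, this implies $|\hat g_t|/|\hat g_t-\hat d_t|\ge z/(1-z)=\sqrt b$. For type 3, the same ratio is at least $1-\gamma/5\ge\sqrt b$. In each case $b_t=b$ and $q_t=0$.

Let $I_t$ indicate that $S_{t-1}$ has type 3 and $S_t$ has type 2, with $I_0=0$. If $I_t=1$, then $\hat d_t+1\ge\gamma(\hat g_{t-1}+1)\ge5$, so $\hat d_t-\hat g_t\ge4$. The ratio $r$ in (2) is then at most $4z^2/16\le b/4$, and
$$\beta_t=\operatorname{Clip}_{[0,\beta]}\big((1+\lambda)r-\lambda\big)\le\beta/4.$$
By (3), $q_t\ge s\kappa I_t$ for all $t$, where $\kappa=3\beta/(1-\beta)$.

*Step 3: comparison with a random walk.* Define $Z_t=s(\kappa I_t-\zeta_{S_t}-\nu)$, so that $Z_t\le q_t-g_t$. For $t\ge1$,
$$\gamma/40\le\mathbb P(I_t=1)=k/n^2\le\gamma/28.$$
Since $\gamma=(1-\beta)/(1+\lambda)$, we obtain $\mathbb EZ_t\ge2m$ for $t\ge1$, while $\mathbb EZ_0=-m$. Also $\mathbb E(\kappa I_t)^2\le9/(28\gamma)$, so
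$$\operatorname{Var}Z_t\le s^2\big(\sqrt{10}+\sqrt{9/28}\big)^2/\gamma\le1.$$
The variables $Z_i$ and $Z_j$ are independent when $|i-j|\ge2$.

Fix $t\ge1$, and put $h_i=\eta(1-b^{t-i})\in[\gamma\eta,1]$ and $W=\sum_{i<t}h_i$. Unrolling (3) gives
$$
x_t=x_0+\sum_{i<t}h_i(q_i-g_i)\ge x_0+X_t,\qquad X_t:=\sum_{i<t}h_iZ_i .
$$
The preceding estimates give
$$
\mathbb EX_t\ge2mW-3m,\qquad \operatorname{Var}X_t\le3\sum_{i<t}h_i^2\le3W. \tag{13}
$$

*Step 4: conclusions.* The $Z_i$ are bounded, so $X_t=\eta\sum_{i<t}Z_i+O(1)$. The strong law, applied separately to even and odd indices, gives $\liminf x_t/t\ge2m\eta$ almost surely. This proves (a).

For $x_0=1$, (13) gives $\mathbb Ex_t\ge1-3m+2\gamma m\eta t$, and hence $\mathbb E\bar x_T\ge1-4m+\gamma m\eta T$. The inequality $f(x)\ge mx-m^2/2$ proves (b).

For $x_0=1/m$, Chebyshev's inequality and $(u+v)^2\ge4uv$ give
$$
\mathbb P(x_t<m)\le\frac{3W}{(1/m-4m+2mW)^2}\le\frac{3}{8(1-4m^2)}\le\frac12 .
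$$
Since $f'=m$ on $[m,\infty)$, this proves (c); the case $t=0$ is immediate. For a schedule $(\eta_j)$, the same argument applies with $h_i=\gamma\sum_{j=i}^{t-1}\eta_jb^{j-i}\in(0,1]$. ∎

The original convex theorem uses a weighted average whose normalized weights are at least $1/(eT)$. For that average, the proof of (b) gives the same bound with its second term divided by $e$.

**Proof of Corollary 3.7.** The upper bounds follow from (4) and (7). Theorem 3.6 supplies the lower bounds involving $\beta\sigma$.

For the terms $T^{-1/2}$, take $f=H_m$ without noise. Then $|d_t|\le m$, so $x_t\ge x_0-m\sqrt T$ for $t\le T$. With $m=1/(4\sqrt T)$ and $x_0=1$, we get $\bar x_T\ge3/4$ and $f(\bar x_T)\ge1/(8\sqrt T)$. With $m=T^{-1/4}/2$ and $x_0=1/m$, we get $x_t\ge3/(4m)\ge m$ and $f'(x_t)^2=1/(4\sqrt T)$. In each setting, the larger of the two lower bounds is at least half their sum. ∎

## D PROOFS OF SECTION 3.5

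**Proof of Theorem 3.8.** We compare $d_t$ with a buffer driven by the noise alone:
$$\tilde d_0=0,\qquad \tilde d_{t+1}=\Phi(\tilde d_t,\xi_t).$$
By Assumption 3.2 and (10), each of $\mu_t$, $d_t$ and $\tilde d_t$ has $L^2$ norm at most $G$. The hypothesis makes $\nabla f$ $L$-Lipschitz, so $\|\mu_{t+1}-\mu_t\|_{L^2}\le L\eta G$. Write $\operatorname{av}X=\frac1T\sum_{t<T}\mathbb EX_t$ and $\mathcal E=G^2(L\eta+1/T)$. All implied constants in this proof are absolute.

*Step 1: the difference of the buffers correlates with the gradient.* We sum the quadratic inequality in (8) over time, in the spirit of Lessard et al. (2016). Put
$$
v_t=d_t-\tilde d_t-\mu_t,\qquad v_t^+=d_{t+1}-\tilde d_{t+1}-\mu_t,\qquad \bar v_t=\tfrac12(v_t+v_t^+).
$$
Apply (8) to the pairs $(d_t-g_t,g_t)$ and $(\tilde d_t-\xi_t,\xi_t)$. Expanding the square gives
$$
4b\|\bar v_t\|^2+(1-b)\|v_t^+\|^2-(b+3b^2)\|v_t\|^2\le4b\|\mu_t\|^2. \tag{14}
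$$
Both $v_t$ and $v_t^+$ have $L^2$ norm at most $3G$, and $v_{t+1}-v_t^+=\mu_t-\mu_{t+1}$. Shifting the time index by one therefore gives
$$
\operatorname{av}\|v^+\|^2=\operatorname{av}\|v\|^2+O(\mathcal E),\qquad \operatorname{av}\langle\mu,v^+\rangle=\operatorname{av}\langle\mu,v\rangle+O(\mathcal E).
$$
By convexity, $\operatorname{av}\|\bar v\|^2\le\operatorname{av}\|v\|^2+O(\mathcal E)$. Since $1-2b-3b^2=(1-3b)(1+b)>0$, averaging (14) yields
$$
\operatorname{av}\|\bar v\|^2\le\theta A_T+O(\mathcal E),\qquad \theta=\frac{4b}{1+2b-3b^2}\le1-\frac34(1-3b).
$$
Using $\langle\mu,\bar v\rangle\ge-\frac12\|\mu\|^2-\frac12\|\bar v\|^2$, we conclude that
$$
\operatorname{av}\langle\mu_t,d_{t+1}-\tilde d_{t+1}\rangle=A_T+\operatorname{av}\langle\mu,\bar v\rangle+O(\mathcal E)\ge\tfrac38(1-3b)A_T-O(\mathcal E). \tag{15}
$$

*Step 2: the noise buffer has small conditional mean.* We claim that for $0\le s\le t$,
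$$
\big\|\mathbb E[\tilde d_{t+1}\mid\mathcal F_s]\big\|_{L^2}\le b^{t-s+1}\|\tilde d_s\|_{L^2}+6(t-s)L\eta G+3\alpha. \tag{16}
$$
Freeze the position at time $s$ by defining $\hat d_s=0$ and $\hat d_{k+1}=\Phi(\hat d_k,\xi_{S_k}(x_s))$ for $k\ge s$. The sample $S_k$ is independent of $(x_k,x_s)$, and centering does not increase a second moment. Hence
$$\|\xi_{S_k}(x_k)-\xi_{S_k}(x_s)\|_{L^2}\le(k-s)L\eta G.$$
By (9) and $4/(1-b)\le6$, the first two terms on the right of (16) bound $\|\tilde d_{t+1}-\hat d_{t+1}\|_{L^2}$.

Given $\mathcal F_s$, the vector $\hat d_{t+1}$ is an odd function of i.i.d. inputs, and it is $4b^{t-k}$-Lipschitz in input $k$. Couple each input, independently, to a copy of its negative at expected distance at most $\alpha$. Substituting these copies negates the conditional mean and changes it by at most $6\alpha$. So $\|\mathbb E[\hat d_{t+1}\mid\mathcal F_s]\|\le3\alpha$, which proves (16).

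*Step 3: the noise buffer is nearly uncorrelated with the gradient.* Put
$$J=\lceil(L\eta)^{-1/2}\rceil\le2(L\eta)^{-1/2},\qquad s=\max(t-J,0),\qquad \tau=13\sqrt{L\eta}\,G+3\alpha.$$
Either $s=0$ and $\tilde d_s=0$, or $b^{t-s+1}\le1/J\le\sqrt{L\eta}$. So the right side of (16) is at most $\tau$. For $s<k\le t$, the same estimate with $k$ in place of $s$ is at most $b^{t-k+1}G+\tau$.

Write $\mu_t=\mu_s+\sum_{k=s+1}^t(\mu_k-\mu_{k-1})$. Condition the first term on $\mathcal F_s$ and the $k$-th increment on $\mathcal F_k$. Using $\|\mu_s\|_{L^2}\le\|\mu_t\|_{L^2}+JL\eta G$, we obtain
$$
|\mathbb E\langle\mu_t,\tilde d_{t+1}\rangle|\le\tau\|\mu_s\|_{L^2}+L\eta G\,(G/2+J\tau)\le\tau\|\mu_t\|_{L^2}+\tau^2. \tag{17}
$$

*Step 4: descent.* Assumption 3.1 gives $\operatorname{av}\langle\mu_t,d_{t+1}\rangle\le\Delta/(\eta T)+L\eta G^2/2$. Combining this with (15) and (17),
$$
\tfrac38(1-3b)A_T\le\frac{\Delta}{\eta T}+\tau\sqrt{A_T}+\tau^2+O(\mathcal E).
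$$
Young's inequality absorbs $\tau\sqrt{A_T}$ into the left side. Since $\tau^2=O(L\eta G^2+\alpha^2)$, the theorem follows. ∎

**Proof of Theorem 3.9.** In this proof, $C$ denotes constants depending only on $\lambda$. Fix $\delta\in(0,1)$ and $p=1/N$, where $N\ge4$ is even; both are chosen in Step 3. Put $u=(\sqrt{1-\delta^2},\delta)$ and $\mu=\gamma^{-1/2}u$. Let $g$ take

- the values $\mu\pm(p/\gamma)e_1$, each with probability $\frac12-p$;
- the values $2\mu+e_2$ and $-e_2$, each with probability $p$.

This law is symmetric about $\mu$.

Consider the chain $d_{t+1}=\Phi(d_t,g_t)$ with i.i.d. inputs of this law. By (9), each step is a $b$-contraction. Starting from zero at time $-n$ and letting $n\to\infty$ gives a bounded stationary solution. It is ergodic, being a function of the i.i.d. inputs, and the chain started at time zero approaches it geometrically. Call its marginal law $\pi_\gamma$. We will show that
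$$
\mathbb E_{\pi_\gamma}\langle d,u\rangle<0\quad\text{for all sufficiently small }\gamma. \tag{18}
$$

*Step 1: a uniform moment bound.* For small $\gamma$, (10) gives $\|\Phi(d,g)\|\le\|d\|+2p$ when $g\ne-e_2$. For $g=-e_2$, rule (2) gives $\|\Phi(d,g)-g\|\le\max(a\|d-g\|,1)$, so $\|\Phi(d,g)\|\le a\|d\|+2$. The stationary $L^2$ norm $\rho$ therefore satisfies
$$\rho^2\le(1-p)(\rho+2p)^2+p(a\rho+2)^2.$$
This implies $(1-a^2)\rho^2\le8\rho+5$, so $\rho\le C$.

*Step 2: the limiting chain.* Suppose $\|g\|\to\infty$, $g/\|g\|\to e$ and $\gamma\|g\|\to\kappa$. Then, locally uniformly in $d$,
$$
\Phi(d,g)=d+\operatorname{Clip}_{[\gamma,1-a]}\left(\frac{\|d\|^2-2\langle d,g\rangle}{\|d-g\|^2}\right)(g-d)\ \longrightarrow\ d+\max(\kappa,-2\langle d,e\rangle)\,e .
$$
As $\gamma\to0$, the four update maps thus converge locally uniformly to the continuous maps
$$
\begin{aligned}
\Phi_\pm(d)&=d\pm\max(p,\mp2d^{(1)})\,e_1,\\
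\Phi_u(d)&=d+\max(0,-2\langle d,u\rangle)\,u,\\
\Phi_0(d)&=-e_2+\operatorname{Clip}_{[a,1]}\big(\|d+e_2\|^{-2}\big)(d+e_2).
\end{aligned}
$$
Suppose (18) fails. By Step 1, a sequence of the offending laws $\pi_\gamma$, with $\gamma\to0$, converges weakly to a law $\pi$, and their means converge. The law $\pi$ is stationary for the limiting maps, with $\mathbb E_\pi\|d\|\le C$ and $\mathbb E_\pi\langle d,u\rangle\ge0$.

*Step 3: the mean of the limiting chain.* The first coordinate of $\frac12(\Phi_+(d)+\Phi_-(d))$ is $\operatorname{Clip}_{[-p/2,p/2]}(d^{(1)})$. Also $\|\Phi_u(d)\|=\|d\|$ and $\|\Phi_0(d)\|\le\|d\|+2$. Stationarity therefore gives $\mathbb E_\pi d^{(1)}\le Cp$.

Let $y=d^{(2)}+1$. Every value of $g$ has second coordinate at least $-1$, so $y\ge0$ under $\pi$. The maps $\Phi_\pm$ preserve $y$, and $\Phi_u$ increases it by at most $2\delta\|d\|$. The map $\Phi_0$ multiplies $y$ by a factor of at most $1$, and of at most $\max(a,1/4)$ when $|d^{(1)}|\ge2$. Since $\Phi_u$ and $\Phi_0$ are equally likely, stationarity gives
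$$
\mathbb E_\pi\big[y\,\mathbf 1\{|d^{(1)}|\ge2\}\big]\le C\delta. \tag{19}
$$

Neither of $\Phi_\pm$ decreases $|d^{(1)}|$, and at every state at least one of them increases it by $p$. Run $4N$ steps from any state. With probability at least $\frac12(1-2p)^{4N}\ge\frac12e^{-16}$, only $\Phi_\pm$ occur and at least $2N$ steps increase $|d^{(1)}|$ by $p$. On this event, $y$ is unchanged and the final state has $|d^{(1)}|\ge2$.

By stationarity, the left side of (19) is therefore at least $\frac12e^{-16}\mathbb E_\pi y$. Hence $\mathbb E_\pi y\le C\delta$, and
$$
\mathbb E_\pi\langle d,u\rangle\le Cp+\delta(C\delta-1).
$$
Choosing first $\delta$ and then $p$ small, in terms of $\lambda$ only, makes the right side negative. This contradiction proves (18).

*Step 4: the optimization problem.* Since $\gamma=(1-\beta)/(1+\lambda)$, (18) holds for all $\beta$ above some $\beta_0<1$. Fix such a $\beta$. List the values of $g$ as $g^1,\dots,g^N$, with multiplicities proportional to their probabilities. Put $m=\gamma^{-1/2}$ and
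$$f_i(x)=H_m(\langle u,x\rangle)+\langle g^i-\mu,x\rangle .$$
These functions are convex with bounded $1$-Lipschitz gradients, and $\alpha=0$. On the half-plane $\langle u,x\rangle\ge m$, we have $\nabla f_i=g^i$ and $\nabla f=\mu$.

For the chain with i.i.d. inputs started at zero, (18) and the ergodic theorem give $\sum_{j\le t}\langle u,d_j\rangle\to-\infty$ almost surely. Choose $\Lambda\ge0$ so that all these partial sums are at most $\Lambda$ with probability at least $1/2$, and start at $x_0=(m+\Lambda)u$. On that event, for every $\eta\le1$, induction shows that the AM buffer coincides with the chain and that $x_t$ stays in the half-plane. Hence $\mathbb E\|\nabla f(x_t)\|^2\ge m^2/2$ for all $t$. ∎
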